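# A random-swap proof of the Swap Local Search guarantee for the Maximum Coverage Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerkkamp and Aardal proved a tight guarantee for Swap Local Search on the Maximum Weighted Coverage problem with non-negative demands. If a ρ-Swap local optimum differs from an optimal solution in 2k bases, with k > ρ, then its relative optimality gap is at most (k − ρ)/(2k − ρ). Their proof uses four instance transformations and a series of binomial estimates. We prove the bound in a few lines by performing one random swap, and verify tightness by counting cells in a grid. The same swap gives the bound for non-decreasing submodular functions that vanish on the empty set.

*Keywords:* Maximum Weighted Coverage problem; Swap Local Search; Locality gap; Probabilistic method

## 1. Introduction

An instance of the Maximum Weighted Coverage problem (MCP) consists of a finite set $\mathcal I$ of bases, a finite set $\mathcal J$ of points with demands $d_j\ge 0$, and a positive integer $p\le|\mathcal I|$. Every base covers a given set of points. For $X\subseteq\mathcal I$, put $z_j(X)=1$ if some base in $X$ covers $j$, and $z_j(X)=0$ otherwise. The task is to

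$$\text{maximise}\quad f(X)=\sum_{j\in\mathcal J}d_j\,z_j(X)\qquad\text{subject to}\quad X\subseteq \mathcal I,\ |X|\le p.$$

The bases in $X$ are called open. In location theory the model goes back to Church and ReVelle [2]. The greedy algorithm achieves the approximation ratio $1-e^{-1}$ [8], which cannot be improved.

**Theorem 1** (Feige [3]). *Unless P = NP, there is no $\epsilon>0$ for which a polynomial-time algorithm approximates the MCP with ratio $1-e^{-1}+\epsilon$.*

This note concerns the worst-case behaviour of another standard heuristic, Swap Local Search.

### 1.1. Swap Local Search performance guarantees

Opening a base never decreases $f$, so we follow [7] and let solutions open exactly $p$ bases. Fix an integer $\rho\ge1$. A solution $L$ is a *ρ-Swap local optimum* if

$$f\big((L\setminus A)\cup B\big)\le f(L)\qquad\text{for all } A\subseteq L,\ B\subseteq\mathcal I\setminus L \text{ with } |A|=|B|\le\rho .$$

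We write $\theta^L=f(L)$ and denote the optimal value by $\theta^*$. We assume $\theta^*>0$, so that the relative optimality gap $(\theta^*-\theta^L)/\theta^*$ is defined.

These definitions make sense for any set function in place of $f$. A set function $\phi$ is *submodular* if $\phi(U\cup\{e\})-\phi(U)\ge\phi(V\cup\{e\})-\phi(V)$ whenever $U\subseteq V$ and $e\notin V$. The coverage function $f$ is non-decreasing and submodular, so the following classical result applies to it.

**Theorem 2** (Nemhauser, Wolsey, Fisher [8]). *Let $\phi$ be non-decreasing and submodular with $\phi(\emptyset)=0$, and put $b=\rho\lceil p/\rho\rceil-p$. Every ρ-Swap local optimum of $\max\{\phi(X):|X|\le p\}$ has relative optimality gap at most $(p-\rho+b)/(2p-\rho+b)$. The bound is tight when $b=0$.*

For the MCP, Kerkkamp and Aardal [7] removed the rounding term $b$ and replaced $p$ by the number of bases in which the local optimum must be changed to reach an optimal solution. They also report that [8] announces the bound $(p-\rho)/(2p-\rho)$ for uncapacitated location, without proof.

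### 1.2. Contribution

We give a short proof of the main result of [7].

**Theorem 3** (Kerkkamp, Aardal [7, Theorem 3]). *Let $O$ be an optimal solution and $L$ a ρ-Swap local optimum of an MCP instance. If $|L\,\triangle\,O|=2k$ for an integer $k>\rho$, then*

$$\frac{\theta^*-\theta^L}{\theta^*}\le\frac{k-\rho}{2k-\rho}.$$

*The bound is tight: for all integers $k>\rho\ge1$, equality holds for some instance and some such $L$ and $O$.*

The only earlier proof of the full statement that we know is the one in [7], of which a longer version appears in [6]. It prunes the instance, indexes the points by subsets of bases, averages the demands over $(k!)^2$ permutations, and compresses them into three parameters. Local optimality must be preserved at each stage, and for the last stage this takes an appendix of binomial estimates. Theorem 2 is no substitute: applied to the bases on which $L$ and $O$ differ, it gives the required bound only when $\rho$ divides $k$.

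We leave the instance unchanged and average over swaps instead. This yields a single inequality,

$$\theta^L\ \ge\ q\,\theta^*+(1-q)^2\,\theta^L,\qquad q=\rho/k, \tag{1}$$

which is the bound of Theorem 3 rearranged. The proof uses no earlier result and needs no reduction or divisibility assumption.

The ingredients have precedents. Averaging over test swaps is standard in the analysis of local search [1,5], and the symmetrisation in [7] is an averaging argument on the side of the instance. Our estimate for the union of two independent samples is a coverage version of the sampling lemmas of Feige, Mirrokni and Vondrák [4, Lemmas 2.2 and 2.3]. The tight instance is that of [7], rescaled and split into points of unit demand. Our contribution is the observation that one such estimate, applied to one random swap, proves the entire bound.

Section 2 contains the complete proof of Theorem 3. Section 3, which is not needed for it, extends the bound to submodular functions.

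## 2. The swap locality gap

### 2.1. Step 1: perform a random swap

*Proof of the bound in Theorem 3.* Since $|L|=|O|$, the sets $L\setminus O$ and $O\setminus L$ both have $k$ elements. Choose ρ-element subsets $A\subseteq L\setminus O$ and $B\subseteq O\setminus L$ uniformly and independently, and let

$$X=(L\setminus A)\cup B,\qquad q=\rho/k .$$

Each base $i\in L$ lies in $X$ with probability at least $1-q$, and each base $i'\in O$ lies in $X$ with probability at least $q$. These two events are independent: if either base belongs to $L\cap O$ its event is certain, and otherwise one event depends only on $A$ and the other only on $B$.

Consequently, $X$ covers a given point $j$ with probability at least

- $q$, if $j$ is covered by $O$ only;
- $1-q\ge(1-q)^2$, if $j$ is covered by $L$ only;
- $1-q(1-q)=q+(1-q)^2$, if $j$ is covered by both.

Thus every point satisfies

$$\mathbb E\,z_j(X)\ \ge\ q\,z_j(O)+(1-q)^2z_j(L).$$

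Multiply by $d_j\ge 0$ and sum over $j$. Local optimality gives $f(X)\le\theta^L$ for every outcome, so

$$\theta^L\ \ge\ \mathbb E f(X)\ \ge\ q\,\theta^*+(1-q)^2\,\theta^L .$$

This is (1). As $1-(1-q)^2=q(2-q)$, it says that $\theta^*\le(2-q)\,\theta^L$. Hence

$$\frac{\theta^*-\theta^L}{\theta^*}\le\frac{1-q}{2-q}=\frac{k-\rho}{2k-\rho}.\qquad\square$$

### 2.2. Step 2: count cells in a grid

*Proof of tightness in Theorem 3.* The points are the cells of a grid with $2k-\rho$ rows and $k$ columns, each with demand 1. The bases are the $k$ columns and the first $k$ rows, each covering its own cells. Let $p=k$, let $O$ consist of the column bases, and let $L$ consist of the row bases. Then $|L\,\triangle\,O|=2k$ and $\theta^L=k^2$. The columns cover every cell, so $O$ is optimal and $\theta^*=k(2k-\rho)$. The relative gap is therefore $(k-\rho)/(2k-\rho)$.

Any swap from $L$ exchanges $r\le\rho$ rows for $r$ columns. It uncovers $r(k-r)$ cells in the closed rows, and newly covers $r(k-\rho)$ cells in the last $k-\rho$ rows. Since $r(k-\rho)\le r(k-r)$, no swap is an improvement, and $L$ is a ρ-Swap local optimum. $\square$

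**Remark.** The bound also holds if $O$ is allowed to open fewer than $p$ bases. Add bases of $L\setminus O$ to $O$ until it has $p$ of them. The result is still optimal and differs from $L$ in $2k'\le 2k$ bases. If $k'\le\rho$, it is one swap away from $L$, so the gap is zero. Otherwise Step 1 applies, and the bound for $k'$ is at most the bound for $k$.

## 3. Submodular functions

The same swap shows that the improvement of Theorem 3 over Theorem 2 does not depend on the coverage structure.

**Theorem 4.** *The bound of Theorem 3 remains valid when $f$ is replaced by any non-decreasing submodular function $\phi:2^{\mathcal I}\to\mathbb R$ with $\phi(\emptyset)=0$ and $\theta^*>0$.*

*Proof.* We use the following form of [4, Lemma 2.2]. If $T$ and $U$ are disjoint, and a random set $R\subseteq U$ contains each element of $U$ with probability at least $t$, then

$$\mathbb E\,\phi(T\cup R)\ \ge\ (1-t)\,\phi(T)+t\,\phi(T\cup U). \tag{2}$$

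To prove this, add the elements of $U$ to $T$ in a fixed order, and let $\delta_u\ge0$ be the increase caused by $u$. These increases sum to $\phi(T\cup U)-\phi(T)$. Adding only the elements of $R$, in the same order, gives $\phi(T\cup R)\ge\phi(T)+\sum_{u\in R}\delta_u$ by submodularity. Taking expectations yields (2).

Now take $A$, $B$, $X$ and $q$ as in Step 1. For fixed $A$, apply (2) with $T=L\setminus A$, $U=O\setminus L$, $R=B$ and $t=q$. Since $T\cup U\supseteq O$, we obtain

$$\mathbb E[\phi(X)\mid A]\ \ge\ (1-q)\,\phi(L\setminus A)+q\,\theta^* .$$

Next apply (2) with $T=\emptyset$, $U=L$, $R=L\setminus A$ and $t=1-q$, which gives $\mathbb E\,\phi(L\setminus A)\ge(1-q)\,\theta^L$. Together with $\theta^L\ge\mathbb E\,\phi(X)$, these two estimates give (1), and the bound follows as in Step 1. $\square$

We always have $k\le p$, and $L$ is optimal if $k\le\rho$. So for all $p>\rho$, the bound in Theorem 2 can be replaced by $(p-\rho)/(2p-\rho)$. The grid of Step 2 shows that this value is attained whether or not $\rho$ divides $p$.
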